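# LIMITS OF REGULARIZED ILL-POSED BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A bilevel program with multiple lower-level solutions is often treated by perturbing the follower's objective so that the response becomes unique. We determine all the outcomes that this can produce in the limit, for continuous data, compact feasible sets and a convex lower-level problem. The limits of optimal solution-value pairs are exactly the points of the graph of the set-valued objective $x\mapsto F(x,S(x))$ that lie at or below a level $v_r$, which can be strictly between the optimistic and pessimistic values. It is the pessimistic value if $F$ is quasiconcave in the follower's variable, and the optimistic value after almost every linear tilt of a semialgebraic lower-level problem. We then consider rational linear lower-level problems in $m$ variables, with the leader ranging over an $n$-dimensional cube. For rational polynomial $F$, the value $v_r$ is computable if and only if $n=1$ or $m=1$. If $F$ is also convex in the follower's variable, it is computable if and only if $n=1$ or $m\le2$. In particular, no algorithm computes it for $n=2$, $m=3$ and $F=\|x\|^2+\|y\|^2$.

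## 1. INTRODUCTION

In the game of von Stackelberg [24], a leader chooses $x\in X\subseteq\mathbb R^n$, a follower answers with an element of
$$S(x):=\arg\min_y\{f(x,y):\ y\in K(x)\}\subseteq\mathbb R^m,\tag{1.1}$$
and the leader pays $F(x,y)$. If $S(x)=\{y(x)\}$ for all $x$, the resulting bilevel program is well-posed and reads
$$(P_i)\qquad \min_{x\in X}F(x,y(x)).\tag{1.2}$$
Otherwise it is ill-posed, and one usually turns to the optimistic or the pessimistic model,
$$(P_o)\quad v_o:=\min_{x\in X}\min_{y\in S(x)}F(x,y),\qquad (P_p)\quad v_p:=\inf_{x\in X}\max_{y\in S(x)}F(x,y).\tag{1.3}$$
Zemkoho [26] extended $(P_i)$ to ill-posed programs by means of the set-valued objective
$$\mathcal F(x):=F(x,S(x)),\qquad x\in X,\tag{1.4}$$
and showed that its Pareto minimizers correspond to the solutions of $(P_o)$.

Another route from $(P_i)$ to ill-posed programs is regularization. Here, $f$ is replaced by
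$$f+\alpha\pi,\tag{1.5}$$
where $\pi$ is strictly convex in $y$, and the well-posed programs obtained in this way are solved for $\alpha\downarrow0$; see [11, 12, 20] and, for a recent scheme, [23]. The set-valued model is motivated in [26] by the fact that (1.5) may miss the intended solution by a wide margin. This suggests a question that links the two routes: *which points of* $\operatorname{gph}\mathcal F$ *are limits of solutions of well-posed programs?* In particular, how large can the error of a regularization be, and can it be computed from the data?

The answer involves a third value. To see this, let
$$F(x,y):=x^2+y^2,\quad X:=[-1,1],\quad K(x):=[x-2,x+2],\quad f:=0.\tag{1.6}$$
Then $\mathcal F(x)=[x^2,\,x^2+(2+|x|)^2]$, so $v_o=0$ and $v_p=4$. A regularized follower has a continuous response $s$, and there are three cases:

(a) If $s$ vanishes somewhere, the leader can pay at most $1$.

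(b) If $s>0$, then $s(-1)\le1$, and the leader pays at most $2$ at $x=-1$.

(c) If $s<0$, then $s(1)\ge-1$, and the leader pays at most $2$ at $x=1$.

For $\pi=(y-x-2)^2$, the leader's optimal value is exactly $2$. Thus the worst regularization has value $2$, strictly between $v_o$ and $v_p$.

Earlier work gives an outer estimate of the possible limits. Under suitable continuity assumptions, solutions of perturbed programs accumulate at *lower Stackelberg equilibria*, i.e., at pairs $(x,y)\in\operatorname{gph}S$ with $F(x,y)\le v_p$. This line of research goes back to Loridan and Morgan; see the survey [9] and the recent study [8]. Example (1.6) shows that the estimate is not exact for well-posed approximations, and we replace it by an equality.

As for computation, polynomial bilevel programming is $\Sigma_2^p$-hard [5], but $v_o$ and $v_p$ can always be found by quantifier elimination. We show that the new value cannot. The closest result we know is due to Franek and Krčál [13], who use [7] to prove that robust solvability of piecewise linear equations is undecidable. In our language, their leader ranges over a four-dimensional simplicial complex that is part of the input, and $K(x)\subseteq\mathbb R^3$ is a ball whose center is an arbitrary piecewise linear function of $x$. In our instances, the leader ranges over a square, the constraints are jointly linear in $(x,y)$, and the dimensions are the smallest possible.

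Section 2 describes the set of limits and gives conditions under which the new value equals $v_o$ or $v_p$. Section 3 determines the dimensions in which it is computable for linear lower-level problems. Examples follow in Section 4, and a discussion in Section 5.

## 2. CONVEX LOWER-LEVEL PROBLEMS

Throughout the paper, we make the following assumptions:

- $X$ is nonempty and compact;
- $K$ has nonempty compact convex values and is continuous in the Hausdorff metric;
- $F$ and $f$ are continuous on $\operatorname{gph}K$, and $f(x,\cdot)$ is convex for all $x\in X$.

Then $\operatorname{gph}K$ is compact, and the gap function
$$g(x,y):=f(x,y)-\min_{y'\in K(x)}f(x,y')$$
is continuous, with zero set $\operatorname{gph}S$. We write $\operatorname{pr}_C$ for the Euclidean projection onto a closed convex set $C$. The map $(x,y)\mapsto\operatorname{pr}_{K(x)}y$ is continuous.

**2.1. The limit set and the set-valued model.** A *well-posed approximation* is a sequence of continuous functions $f_k$ on $\operatorname{gph}K$, convex in $y$ and converging uniformly to $f$, such that each $f_k(x,\cdot)$ has a unique minimizer $y_k(x)$ on $K(x)$. The responses $y_k$ have compact graphs, so they are continuous. Examples are given by (1.5) with continuous $\pi$ and $\alpha=\alpha_k\downarrow0$.

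For a continuous selection $s$ of $K$, put
$$v(s):=\min_{x\in X}F(x,s(x)).$$
Let $\mathcal L$ be the set of pairs $(\bar x,\bar z)$ for which there are a well-posed approximation and points $x_k\in X$ with
$$x_k\to\bar x,\qquad F(x_k,y_k(x_k))\to\bar z,\qquad v(y_k)\to\bar z.\tag{2.1}$$
Thus $x_k$ solves the $k$-th well-posed program up to a vanishing error.

For $\varepsilon\ge0$, let $\Sigma_\varepsilon$ be the set of continuous selections $s$ of $K$ with $g(x,s(x))\le\varepsilon$ on $X$. If $\varepsilon>0$, it contains the responses of (1.5) with $\pi=\|y\|^2$ and small $\alpha$. We define the *regularization value* by
$$v_r:=\inf_{\varepsilon>0}\ \sup_{s\in\Sigma_\varepsilon}\ \min_{x\in X}F(x,s(x)).\tag{2.2}$$

**Lemma 2.1.** A sequence $(s_k)$ consists of the responses of a well-posed approximation if and only if $s_k\in\Sigma_{\varepsilon_k}$ for some positive numbers $\varepsilon_k\to0$.

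*Proof.* For necessity, take $\varepsilon_k:=2\|f_k-f\|_\infty+1/k$. For sufficiency, take
$$f_k(x,y):=\min_{y'\in K(x)}f(x,y')+\max\{g(x,y),\varepsilon_k\}+\varepsilon_k\|y-s_k(x)\|^2 .$$
These functions are continuous, are convex in $y$, and converge uniformly to $f$. The point $s_k(x)$ minimizes the second term and is the only minimizer of the third. $\square$

**Theorem 2.2.** We have $v_o\le v_r\le v_p$ and
$$\mathcal L=\{(x,z)\in\operatorname{gph}\mathcal F:\ z\le v_r\}.\tag{2.3}$$
The limits of optimal values of well-posed approximations form the interval $[v_o,v_r]$. If $(\bar x,\bar z)\in\mathcal L$ and $\bar z<v_r$, the points $x_k$ in (2.1) can be taken to be exact global minimizers.

*Proof.* Choose $\varepsilon_k\downarrow0$ and $s_k\in\Sigma_{\varepsilon_k}$ with $v(s_k)\to v_r$. For any points $x_k\in X$, all cluster points of $(x_k,s_k(x_k))$ lie in $\operatorname{gph}S$. Letting $x_k$ attain $v(s_k)$ gives $v_r\ge v_o$, and constant sequences $x_k$ give $v_r\le v_p$. By Lemma 2.1, the same observation applies to the responses $y_k$ of any well-posed approximation, and $\limsup v(y_k)\le v_r$. This proves "$\subseteq$" in (2.3).

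Conversely, let $\bar y\in S(\bar x)$ and $\bar z:=F(\bar x,\bar y)\le v_r$. Put $\bar s(x):=\operatorname{pr}_{K(x)}\bar y$, and choose $\delta_k\downarrow0$ such that $g(x,\bar s(x))\le\varepsilon_k$ on $X_k:=\{x\in X:\|x-\bar x\|\le\delta_k\}$. By convexity, the maps
$$s_k^t(x):=s_k(x)+t\max\{0,\,1-\|x-\bar x\|/\delta_k\}\,(\bar s(x)-s_k(x)),\qquad t\in[0,1],$$
belong to $\Sigma_{\varepsilon_k}$. The function $\mu_k(t):=\min_{x\in X_k}F(x,s_k^t(x))$ is continuous, and $\mu_k(1)\le\bar z$.

Let $t_k$ be the smallest $t$ with $\mu_k(t)\le\bar z$, put $y_k:=s_k^{t_k}$, and let $x_k\in X_k$ attain $\mu_k(t_k)$. Either $t_k=0$ or $\mu_k(t_k)=\bar z$. Since $y_k=s_k$ outside $X_k$, both cases give
$$\min\{v(s_k),\bar z\}\le v(y_k)\le F(x_k,y_k(x_k))\le\bar z.$$
Together with Lemma 2.1, this yields (2.1). If $\bar z<v_r$, the three inequalities are equalities for large $k$.

Finally, at a solution $\bar x$ of $(P_o)$, the set $\mathcal F(\bar x)$ is an interval containing $[v_o,v_p]$. Hence every value in $[v_o,v_r]$ occurs in (2.3). $\square$

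So $v_r-v_o$ is the exact worst-case error of well-posed approximation as a method for $(P_o)$. If $v_r=v_o$, then for every well-posed approximation, all cluster points of its solutions solve $(P_o)$.

**2.2. The two extreme cases.** For $b\in\mathbb R^m$, let $f_b(x,y):=f(x,y)-\langle b,y\rangle$, with solution map $S_b$. We use Hardt's theorem [4, Theorem 9.3.2]: the target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each part, the map is semialgebraically homeomorphic to a product projection.

**Theorem 2.3.** The following statements hold:

(a) If $F(x,\cdot)$ is quasiconcave on $K(x)$ for all $x\in X$, then $v_r=v_p$.

(b) Let $\operatorname{gph}K$ and $f$ be semialgebraic. There is a semialgebraic set $Z\subseteq\mathbb R^m$ of dimension less than $m$ such that, for every $b\notin Z$ and every continuous $F$, the program with lower-level objective $f_b$ satisfies $v_r=v_o$.

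*Proof.* For (a), fix $c<v_p$ and $\varepsilon>0$. For each $\xi\in X$, choose $y_\xi\in S(\xi)$ with $F(\xi,y_\xi)>c$. The selection $x\mapsto\operatorname{pr}_{K(x)}y_\xi$ satisfies $g<\varepsilon$ and $F>c$ near $\xi$. Both inequalities are preserved by convex combinations in $y$. A finite partition of unity therefore gives $s\in\Sigma_\varepsilon$ with $v(s)>c$.

For (b), apply Hardt's theorem to the projection of $\{(x,y,b):x\in X,\ y\in S_b(x)\}$ onto the $b$-space. Let $Z$ be the union of the boundaries of the parts. Fix $b\notin Z$ and $(\bar x,\bar y)\in\operatorname{gph}S_b$. The product structure gives a continuous map $b'\mapsto(\xi(b'),\eta(b'))\in\operatorname{gph}S_{b'}$, defined near $b$, whose value at $b$ is $(\bar x,\bar y)$.

Take $\varepsilon>0$ so small that this map is defined on the closed ball $D$ with center $b$ and radius $\sqrt\varepsilon$. Let $s\in\Sigma_\varepsilon$, where $\Sigma_\varepsilon$ is formed with $f_b$, and put $d(b'):=s(\xi(b'))-\eta(b')$. Adding the inequalities
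$$f_{b'}(\xi,\eta)\le f_{b'}(\xi,s(\xi)),\qquad f_b(\xi,s(\xi))\le f_b(\xi,\eta)+\varepsilon$$
gives $\langle b'-b,d(b')\rangle\le\varepsilon$ on $D$.

By Brouwer's theorem, some $b'\in D$ satisfies $b'=\operatorname{pr}_D(b'+d(b'))$. This point maximizes $\langle\cdot,d(b')\rangle$ over $D$, so
$$\sqrt\varepsilon\,\|d(b')\|=\langle b'-b,d(b')\rangle\le\varepsilon .$$
Thus $\operatorname{gph}s$ passes within $\sqrt\varepsilon$ of $(\xi(b'),\eta(b'))$. Its distance from $(\bar x,\bar y)$ therefore tends to $0$ with $\varepsilon$, uniformly over $s\in\Sigma_\varepsilon$. Hence $v_r\le F(\bar x,\bar y)$ for every $(\bar x,\bar y)\in\operatorname{gph}S_b$. $\square$

The argument for (a) is the classical one behind approximate selections [10] and minimax theorems for continuous decision rules [1, Chapter 8]. It covers the objectives affine in $y$ considered in [26, Theorem 2.1(b)]. Together, (a) and (b) give $v_o=v_p$ for generic tilts when $F$ is quasiconcave in $y$; compare the result for generic bimatrix games in [25]. Part (b) also applies when $v_o<v_p$, as Example 4.1 shows.

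**2.3. A fixed regularization function.** When $S$ is continuous, the scheme (1.5) already determines $v_r$. Call $\pi$ a *regularizer* if it is continuous on $\operatorname{gph}K$ and strictly convex in $y$.

**Proposition 2.4.** Let $S$ be continuous in the Hausdorff metric. For every regularizer $\pi$, the optimal values of the programs defined by (1.5) converge to a limit $v_\pi$ as $\alpha\downarrow0$, and
$$\min_\pi v_\pi=v_o,\qquad \sup_\pi v_\pi=\sup_{s\in\Sigma_0}v(s)=v_r.\tag{2.4}$$
This remains true if only the regularizers $\|y-\zeta(x)\|^2$ with polynomial $\zeta$ are allowed.

*Proof.* Let $s_\pi(x)$ minimize $\pi(x,\cdot)$ over $S(x)$. By Berge's theorem, $s_\pi\in\Sigma_0$. The response $y_\alpha$ of (1.5) satisfies
$$0\le g(x,y_\alpha(x))\le\alpha\,[\pi(x,s_\pi(x))-\pi(x,y_\alpha(x))].$$
If $\alpha_k\downarrow0$ and $(x_k,y_{\alpha_k}(x_k))\to(x,y)$, it follows that $y\in S(x)$ and $\pi(x,y)\le\pi(x,s_\pi(x))$, so $y=s_\pi(x)$. By compactness, $y_\alpha\to s_\pi$ uniformly, and $v_\pi=v(s_\pi)$.

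For $\pi=\|y-\zeta(x)\|^2$, we have $s_\pi(x)=\operatorname{pr}_{S(x)}\zeta(x)$. By the Weierstrass theorem and the nonexpansiveness of projections, these maps are uniformly dense in $\Sigma_0$. If $(\bar x,\bar y)$ attains $v_o$, then $\zeta\equiv\bar y$ gives $v_\pi=v_o$.

It remains to show that $\sup_{\Sigma_0}v\ge v_r$. Take $s_k$ as in the proof of Theorem 2.2. The function $\operatorname{dist}(y,S(x))$ is continuous on $\operatorname{gph}K$ and vanishes where $g$ does. Hence the selections $\hat s_k(x):=\operatorname{pr}_{S(x)}s_k(x)$, which lie in $\Sigma_0$, satisfy $\|\hat s_k-s_k\|_\infty\to0$. Thus $v(\hat s_k)\to v_r$. $\square$

## 3. LINEAR LOWER-LEVEL PROBLEMS

In this section, $F$ is a polynomial and
$$X=[-1,1]^n,\qquad K(x)=\{y:(x,y)\in\mathcal P\},\qquad f(x,y)=\langle d,y\rangle,\tag{3.1}$$
where $\mathcal P$ is a polytope, given by linear inequalities, that projects onto $X$. All coefficients are rational. The maps $K$ and $S$ are then Lipschitz continuous [17], so Proposition 2.4 applies. For fixed $n,m\ge1$, we consider the following problem:

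$(R_{n,m})$ Given the data and $c\in\mathbb Q$, decide whether $v_r>c$, i.e., whether some regularization (1.5) has a limit value greater than $c$.

**Theorem 3.1.** The following statements hold:

(a) $(R_{n,m})$ is decidable if and only if $n=1$ or $m=1$. For $n,m\ge2$, it is also undecidable whether $v_r=v_o$.

(b) Restricted to polynomials $F$ that are convex in $y$, $(R_{n,m})$ is decidable if and only if $n=1$ or $m\le2$. For $n\ge2$ and $m\ge3$, it is undecidable even for $F=\|x\|^2+\|y\|^2$.

In the decidable cases, $v_r$ can be computed to any accuracy given as input. In the other cases, no algorithm does this.

The proof occupies the rest of the section. We freely use Tarski's decision procedure for the real field, and the computability of connected components of semialgebraic sets and of triangulations of compact semialgebraic pairs [2].

**3.1. An undecidable equation.** The hard instances force the follower's response to avoid seven points of the plane, which move around one another as $x$ varies. We begin with the algebra of this motion.

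Let $\Pi$ be the free group on $a_1,\dots,a_7$. For $1\le i\le6$, let $\tau_i$ be the automorphism with
$$\tau_i(a_j)=(a_ia_{i+1})\,a_j\,(a_ia_{i+1})^{-1}\quad\text{for }j\in\{i,i+1\}$$
that fixes the other generators. Put $\Lambda:=\langle\tau_1,\tau_2,\tau_4,\tau_5\rangle$ and $e:=a_2a_5$.

**Lemma 3.2.** The group $\Lambda$ is the direct product of the free groups on $\{\tau_1,\tau_2\}$ and $\{\tau_4,\tau_5\}$. Only its identity element fixes $e$.

*Proof.* For $h\in\langle a_1,a_2,a_3\rangle$, let $\bar h\in\langle a_1,a_3\rangle$ be obtained by deleting $a_2$. Then $\overline{\tau_1(h)}=\overline{\tau_2(h)}=\bar h$. The centralizer of $a_2$ is $\langle a_2\rangle$, so $\kappa(ha_2h^{-1}):=\bar h$ is well defined. For every such conjugate $\xi$ of $a_2$,
$$\kappa(\tau_1(\xi))=\kappa(\xi)a_1,\qquad\kappa(\tau_2(\xi))=\kappa(\xi)a_3 .$$
If $W$ is a nonempty reduced word in $\tau_1,\tau_2$, then $\kappa(W(a_2))$ is the reversed word in $a_1,a_3$. Hence $W(a_2)\ne a_2$. Likewise, $W'(a_5)\neq a_5$ for every nonempty reduced word $W'$ in $\tau_4,\tau_5$.

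The two pairs of automorphisms act on different free factors, so they commute. Moreover, $W(a_2)W'(a_5)=a_2a_5$ forces $W(a_2)=a_2$ and $W'(a_5)=a_5$. Thus $WW'$ fixes $e$ only if both words are empty, which proves both assertions. $\square$

By Mihailova's theorem [19], a direct product of two free groups of rank two has a finitely generated subgroup with undecidable membership problem. Fix such a subgroup $H\le\Lambda$, with generators $\beta_1=\mathrm{id},\beta_2,\dots,\beta_\nu$.

Let $\Gamma$ be the semidirect product of $\Pi$ and the free group on $t_1,\dots,t_\nu$, with $t_iht_i^{-1}=\beta_i(h)$ for $h\in\Pi$. Put
$$C(\gamma):=\{h\gamma h^{-1}:h\in\Pi\}\quad(\gamma\in\Gamma),\qquad N:=6\nu+7,\qquad u:=(ea_7)^N .$$

**Lemma 3.3.** An element $w\in\Lambda$ belongs to $H$ if and only if
$$w(u)\,t_1\cdots t_\nu\in C(ut_1)\,C(t_2)\cdots C(t_\nu).\tag{3.2}$$

*Proof.* For $h\in\Pi$, put $M(h):=C(h)C(t_1)\cdots C(t_\nu)$. Since $t_1$ commutes with $\Pi$, the right-hand side of (3.2) is $M(u)$.

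The set $C(t_i)$ is invariant under conjugation by $\Pi$, and conjugation by any element of $C(t_i)$ maps $C(h)$ onto $C(\beta_i(h))$. Therefore,
$$C(h)\,C(t_i)=C(t_i)\,C(h)=C(\beta_i(h))\,C(t_i).$$
In the product $M(h)$, we can thus move $C(h)$ next to $C(t_i)$, replace it by $C(\beta_i(h))$, and move it back. This gives $M(h)=M(\beta_i(h))$ for all $h$ and $i$. If $w\in H$, then $M(u)=M(w(u))$, and (3.2) follows.

For the converse, write $\Pi=\langle a_1,\dots,a_6\rangle*\langle a_7\rangle$. Every element has a unique normal form, as an alternating product of nontrivial *syllables* from the two factors. The orbit $He$ lies in the first factor. Its elements have exponent sum $2$, so it is disjoint from the set of their inverses. Let $\chi$ be $1$ on $He$, $-1$ on these inverses, and $0$ elsewhere. Let $q(h)$ be the sum of $\chi$ over the syllables of $h$. For $h,h'\in\Pi$ and $\beta\in H$,
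$$q(h^{-1})=-q(h),\qquad q(\beta(h))=q(h),\qquad |q(hh')-q(h)-q(h')|\le3.\tag{3.3}$$
The first two relations hold syllable by syllable. For the last, note that cancelling syllables contribute zero, and at most one pair of syllables merges.

Suppose that $w(u)t_1\cdots t_\nu=h_0uh_0^{-1}\prod_{i=1}^\nu h_it_ih_i^{-1}$ with $h_i\in\Pi$. Put $\gamma_0:=\mathrm{id}$ and $\gamma_i:=\beta_1\cdots\beta_i$. Moving the $t_i$ to the right gives
$$w(u)=h_0\,u\,h_0^{-1}\prod_{i=1}^\nu\gamma_{i-1}(h_i)\,\gamma_i(h_i)^{-1}.$$
This product has $2\nu+3$ factors, whose $q$-values add up to $q(u)=N$. By (3.3),
$$q(w(u))\ge N-3(2\nu+2)=1.$$
On the other hand, $w(u)=(w(e)a_7)^N$, so $q(w(u))=N\chi(w(e))$. Hence $w(e)\in He$, and $w\in H$ by Lemma 3.2. $\square$

Mihailova's theorem was applied to braid groups by Makanina [16]. The exchanges in the first half of the proof are Hurwitz moves, which also underlie the undecidability result in [14]. The function $q$ is one of Rolli's quasimorphisms [21, Proposition 4.1]; for the use of automorphism-invariant quasimorphisms as lower bounds, see [6].

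**3.2. The undecidable cases.** Let $X=[-1,1]^2$ and $Q:=[-2,2]^2$. We turn (3.2) into the problem of passing the graph of a continuous map between finitely many balls.

**Proposition 3.4.** From a word representing $w\in\Lambda$, one can compute a rational number $\rho\in\,]0,1[$ and a finite set $\Omega\subseteq\mathbb Q^4$, at distance less than $\rho$ from $X\times Q$, such that:

(a) if $w\in H$, the graph of some continuous $s:X\to Q$ has distance at least $2\rho$ from $\Omega$;

(b) if $w\notin H$, the graph of every continuous $s:X\to Q$ has distance less than $\rho$ from $\Omega$.

*Proof.* *Step 1: moving points.* Take a closed square in the interior of $X$, and remove the interiors of $\nu$ disjoint closed squares lying in its interior. All squares are axis-parallel and rational. Call the result $B$. Join a point $x_0$ of the outer boundary to the holes by polygonal arcs that meet only at $x_0$. Following the $i$-th arc, circling the $i$-th hole and returning defines a loop $t_i$. These loops freely generate $\pi_1(B)$, and we number them so that the outer boundary represents $t_1\cdots t_\nu$.

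Identify $\Pi$ with the fundamental group of the plane minus seven points on a horizontal segment in $]-1,1[^2$, based at $y_*:=(0,-1)$. In Artin's representation, $\tau_i$ is induced by a full twist of the $i$-th and $(i+1)$-st points [3, Chapter 1]. So each $\beta_i$ is induced by a loop of ordered configurations in $]-1,1[^2$.

Since $B$ is homotopy equivalent to a wedge of circles, there are rational piecewise linear maps
$$p_1,\dots,p_7:B\to\,]-1,1[^2,$$
pairwise distinct at every point and constant near the arcs, whose motion along $t_i$ induces $\beta_i$. The set
$$E:=\{(x,y)\in B\times\mathbb R^2:\ y\ne p_j(x)\text{ for all }j\}$$
is a fiber bundle over $B$, being a pullback of the Fadell–Neuwirth bundle [3, Chapter 1]. Its constant section $y_*$ splits the homotopy exact sequence and identifies $\pi_1(E)$ with $\Gamma$. None of these objects depends on $w$.

*Step 2: boundary values.* Given $w$, compute a rational piecewise linear section $\sigma:\partial B\to[-1,1]^2$ of $E$ as follows. Each boundary curve begins with a short piece on which the $p_j$ are constant. On this piece, let $\sigma$ run through a polygonal loop representing $u$ for the first hole, and $w(u)$ for the outer boundary. Put $\sigma:=y_*$ elsewhere. When joined to the base point along the constant section, the inner boundary loops represent $ut_1,t_2,\dots,t_\nu$, and the outer one represents $w(u)t_1\cdots t_\nu$.

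We claim that $\sigma$ extends to a section over $B$ if and only if $w\in H$. An extension over the $i$-th arc differs from the constant section by an element $h_i\in\Pi$, which conjugates the class of the $i$-th inner loop. Every choice of $(h_1,\dots,h_\nu)$ occurs.

Cutting $B$ along the arcs gives a disc, over which the bundle is trivial. The section extends over this disc exactly when its boundary loop is trivial in the fundamental group of the fiber. Since this group injects into $\Gamma$, the condition is
$$h_1(ut_1)h_1^{-1}\,h_2t_2h_2^{-1}\cdots h_\nu t_\nu h_\nu^{-1}=w(u)\,t_1\cdots t_\nu .$$
The claim follows from Lemma 3.3.

*Step 3: a computable margin.* Extend $\sigma$ to a rational piecewise linear map $X\to[-1,1]^2$, still denoted by $\sigma$. For rational $\eta\in\,]0,1[$, let $\mathcal N$ be the set of points of $B$ within distance $\eta$ of $\partial B$ in the maximum norm. Compute $\eta$ so small that $\mathcal N$ is a collar of $\partial B$ and
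$$\|p_i-p_j\|>2\eta\ \text{ on }B\quad(i\ne j),\qquad \|\sigma-p_j\|\ge\eta\ \text{ on }\mathcal N .$$
Let $B'$ be the closure of $B\setminus\mathcal N$, and define
$$\begin{aligned}O&:=\bigcup_j\operatorname{gph}p_j\ \cup\ \{(x,y)\in\partial B\times Q:\ \|y-\sigma(x)\|\ge\eta\},\\ T&:=\{(x,\sigma(x)):x\in X\setminus\operatorname{int}B'\}\ \cup\ \{(x,y)\in B'\times Q:\ \min_j\|y-p_j(x)\|\ge\eta\}.\end{aligned}$$
These are disjoint compact semialgebraic subsets of $X\times Q$. We use the following consequence of the homotopy lifting property: whether a section over $\partial B$, or over $\mathcal N$, extends to $B$ depends only on its homotopy class among sections.

Suppose that the graph of a continuous $s:X\to Q$ misses $O$. Then $s|_B$ is a section of $E$. On $\partial B$, the straight-line homotopy from $s$ to $\sigma$ avoids the points $p_j$. Hence $\sigma|_{\partial B}$ extends to a section, and $w\in H$.

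Conversely, let $w\in H$, and let $s$ be a section over $B$ extending $\sigma|_{\partial B}$. Two sections over a collar that agree on $\partial B$ are homotopic, so we may assume that $s=\sigma$ on $\mathcal N$. First project $s(x)$ onto $Q$, which creates no collision with the $p_j(x)$. Then push it radially out of the discs of radius $\eta$ about the $p_j(x)$, which are disjoint and lie in $Q$. Both operations preserve continuity and change nothing on $\mathcal N$. Extending by $\sigma$ outside $B$, we obtain a continuous map $X\to Q$ with graph in $T$.

Finally, exhaustive search and Tarski's procedure give a rational $\rho\in\,]0,1[$ with $3\rho\le\operatorname{dist}(O,T)$, and a finite set $\Omega\subseteq\mathbb Q^4$ at Hausdorff distance less than $\rho$ from $O$. They have the required properties. $\square$

*Proof of Theorem 3.1, undecidable cases.* We use $v_r=\sup_{\Sigma_0}v$ from (2.4), and write $\xi:=(x_1,x_2,y_1,y_2)$.

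For $n=m=2$, take $K(x):=Q$, $f:=0$ and
$$F(\xi):=\prod_{\omega\in\Omega}\left(\frac{\|\xi-\omega\|^2-\rho^2}{3\rho^2}\right)^2 .$$
If a connected set of diameter greater than $2\rho$ has distance less than $\rho$ from $\Omega$, it meets one of the spheres on which $F$ vanishes. Applied to $X\times Q$, this gives $v_o=0$. If $w\notin H$, it applies to the graph of every $s\in\Sigma_0$, so $v_r=0$. If $w\in H$, Proposition 3.4(a) gives $v_r\ge1$.

For $n=2$ and $m=3$, put $\lambda_\omega(\xi):=\|\omega\|^2-2\langle\omega,\xi\rangle$ and $\lambda:=\min_{\omega\in\Omega}\lambda_\omega$, so that
$$\|\xi\|^2+\lambda(\xi)=\operatorname{dist}(\xi,\Omega)^2.$$
Choose a rational $R\ge1$ with $|\lambda_\omega|\le\rho R$ on $X\times Q$ for all $\omega$. Take $f:=0$, $F:=\|x\|^2+\|y\|^2$ and
$$K(x):=\Big\{y\in Q\times\mathbb R:\ 0\le y_3\le R+\frac{\lambda_\omega(\xi)}{2R}\ \text{ for all }\omega\in\Omega\Big\}.$$
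The constraints are linear in $(x,y)$, and the upper bounds on $y_3$ are positive. For given $\xi$, the largest value of $F$ is attained at $y_3=R+\lambda(\xi)/(2R)$, which is continuous in $\xi$. This largest value is
$$R^2+\operatorname{dist}(\xi,\Omega)^2+\frac{\lambda(\xi)^2}{4R^2},\qquad\text{where }\ 0\le\frac{\lambda(\xi)^2}{4R^2}\le\frac{\rho^2}4 .$$
Hence $v_r\ge R^2+4\rho^2$ if $w\in H$, and $v_r\le R^2+2\rho^2$ otherwise.

In both constructions, deciding $(R_{n,m})$ or approximating $v_r$ to a prescribed accuracy would decide membership in $H$. In the first, so would deciding whether $v_r=v_o$.

For larger dimensions, add follower variables constrained to be zero, and leader variables that do not affect $K$. These enter $F$ only in the second construction, through their squares. The value $v_r$ is unchanged, since selections can be restricted to the slice where the new leader variables vanish, or extended constantly from it. $\square$

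**3.3. The decidable cases.** Let $A\subseteq\mathbb R^n$ be compact, let $Y$ be $\mathbb R^m$ or the unit circle $\mathbb S^1$, and let $U$ be open in $A\times Y$. Assume that $A$ and $U$ are semialgebraic and defined over $\mathbb Q$. Write $U_x$ for the fiber over $x$. A *section* of $U$ is a continuous map $A\to Y$ with graph in $U$. A *branch* of $U$ is an open set $W\subseteq A\times Y$ such that, for every $x\in A$, the fiber $W_x$ is a nonempty connected component of $U_x$.

We need Michael's theorem [18, Theorem 1.2]. Consider a lower semicontinuous map from a compact metric space of dimension at most $k$ to the nonempty closed subsets of a complete metric space. If its values are $(k-1)$-connected and form an equi-locally $(k-1)$-connected family, then every continuous selection over a closed, possibly empty, subset extends to the whole space.

**Lemma 3.5.** The following statements hold:

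(a) The graph of every section of $U$ lies in a branch.

(b) There are finitely many branches. They are semialgebraic and can be computed.

(c) A branch has a section if $n=1$ or if its fibers are contractible. In the latter case, any two of its sections are homotopic.

*Proof.* For (a), let $W_x$ be the component of $U_x$ containing $s(x)$, and let $y\in W_x$. Some connected open set $G$, with compact closure in $U_x$, contains $y$ and $s(x)$. For $x'$ near $x$, we have $s(x')\in G\subseteq U_{x'}$, so $G\subseteq W_{x'}$. Thus $W$ is open.

For (b), use Hardt's theorem to partition $A$ into finitely many connected semialgebraic sets $D$, over each of which $U$ is a product. The theorem holds over the field of real algebraic numbers, and Tarski's procedure checks whether given formulas define such products. So the partition can be found by exhaustive search, followed by splitting into components. Since a branch is open, the component that it selects in the product over $D$ is locally constant, hence constant. It therefore suffices to list the finitely many choices of one component of $U\cap(D\times Y)$ for each $D$, and to test which unions are open.

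For (c), a branch $W$ is locally compact, hence completely metrizable. The map $x\mapsto\{x\}\times W_x$ has closed values in $W$. Every point of $W$ has arbitrarily small neighborhoods in $W$ that are products of an open subset of $A$ and a contractible open subset of $Y$. Thus the map is lower semicontinuous, and its values are equi-locally $k$-connected for every $k$. They are also path-connected. Michael's theorem over $A$ gives the section, and over $A\times[0,1]$ it gives the homotopy. $\square$

*Proof of Theorem 3.1, decidable cases.* The set
$$U:=\{(x,y)\in X\times\mathbb R^m:\ F(x,\operatorname{pr}_{S(x)}y)>c\}$$
is relatively open and semialgebraic. By (2.4), $v_r>c$ if and only if $U$ has a section. If $n=1$ or $m=1$, Lemma 3.5 shows that this is equivalent to the existence of a branch, which is decidable.

Now let $m=2$, with $F$ convex in $y$. Choose a rational $R$ with $\|y\|<R$ on $\mathcal P$, and put
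$$A:=\{x\in X:\ \min\mathcal F(x)\le c\},\qquad V:=\{(x,\theta)\in A\times\mathbb S^1:\ (x,R\theta)\in U\}.$$
The set $A$ is compact. We claim that $U$ has a section if and only if $V$ has one.

If $\theta$ is a section of $V$, any continuous extension of $R\theta$ to a map $X\to\mathbb R^2$ is a section of $U$, because $U_x=\mathbb R^2$ for $x\notin A$.

Conversely, let $s\in\Sigma_0$ with $v(s)>c$. For $x\in A$, the point $s(x)$ does not minimize $F(x,\cdot)$, so $\psi(x):=\nabla_yF(x,s(x))\neq0$. Let $R\theta(x)$ be the point where the ray from $s(x)$ in direction $\psi(x)$ meets the circle of radius $R$ about the origin. It depends continuously on $x$. By the projection inequality, $y:=\operatorname{pr}_{S(x)}(R\theta(x))$ satisfies $\langle\psi(x),y-s(x)\rangle\ge0$. Convexity gives $F(x,y)\ge F(x,s(x))>c$, which proves the claim.

Let $A':=\{x\in A:V_x\ne\mathbb S^1\}$, a compact set, and let $V':=V\cap(A'\times\mathbb S^1)$. Then $V$ has a section if and only if some section of $V'$ extends to a continuous map $A\to\mathbb S^1$. Extendability depends only on the homotopy class, and the branches of $V'$ have arcs as fibers. By Lemma 3.5, it suffices to test one section of each branch.

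To do this, triangulate the pair $(A,A')$ and the circle. Since the branch is open, it contains the graph of a simplicial map after sufficiently many subdivisions, and exhaustive search finds such a map. This map extends to $A$ exactly when its class in $H^1(A';\mathbb Z)$ lies in the image of $H^1(A;\mathbb Z)$. The latter condition is a system of linear equations over $\mathbb Z$, so it is decidable; see [13, Lemma 2.4].

In all these cases, bisection on $c$ approximates $v_r$ to any accuracy. $\square$

The final cohomological test is the one used in [13] for robust roots of two equations. The cases $n=1$ and $m=1$ also play a special role in the work on definable selections in [22].

## 4. EXAMPLES

The first two examples build on problems treated in [26]. The third illustrates the last step of Subsection 3.3.

**Example 4.1** (multiple lower-level solutions at a single point)**.** Take the lower-level problem of Lucchetti et al. [15], with $X=[-1,1]$, $K(x)=[0,1]$ and $f=-xy$, and let $F:=x^2+(y-\frac12)^2$. Then $\mathcal F(0)=[0,\frac14]$ and $\mathcal F(x)=\{x^2+\frac14\}$ for $x\ne0$. Hence $v_o=0$ and $v_p=\frac14$.

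For $0<\varepsilon\le\frac14$, each $s\in\Sigma_\varepsilon$ satisfies $s(-\sqrt\varepsilon)\le\sqrt\varepsilon$ and $s(\sqrt\varepsilon)\ge1-\sqrt\varepsilon$. It takes the value $\frac12$ between these points, so $v(s)\le\varepsilon$. Therefore $v_r=0$ and $\mathcal L=\{(0,0)\}$.

Thus every well-posed approximation solves $(P_o)$ in the limit, although all pairs $(0,y)$ with $y\in[0,1]$ are lower Stackelberg equilibria. A small tilt only moves the jump of $S$, so the relation $v_o=v_r<v_p$ persists. $\square$

**Example 4.2** (multiple lower-level solutions at all points but one)**.** Restrict [26, Example 4.3] to $X=[0,1]$, where its lower-level problem is feasible. There,
$$F=-x+10y_1-y_2,\qquad S(x)=\{(y_1,1-y_1):x\le y_1\le1\},$$
so $\mathcal F(x)=[10x-1,\,10-x]$, $v_o=-1$ and $v_p=9$. Theorems 2.2 and 2.3(a) give
$$\mathcal L=\{(x,z):\ 0\le x\le1,\ 10x-1\le z\le9\}.$$
For $t\in[0,1]$, the regularizer $\|y-(t,1-t)\|^2$ selects $y_1=\max\{x,t\}$ in the limit and leads to the pair $(t,10t-1)$. Every feasible decision of the leader is therefore the limit solution for some constant center. The choice $\pi=\|y\|^2$ leads to $(\frac12,4)$. $\square$

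**Example 4.3** (a two-dimensional obstruction)**.** Let $X:=[-1,1]^2$, $K(x):=x+[-1,1]^2$, $f:=0$ and $F:=\|y\|^2$. Then $v_o=0$ and $v_p=2$. For $s\in\Sigma_0$, the map $x\mapsto x-s(x)$ sends $X$ into itself, so $s$ has a zero by Brouwer's theorem. Hence $v_r=0$.

For $c=0$, all fibers of the set $U$ in Subsection 3.3 are nonempty and connected. Thus $U$ has a branch but no section, and the test for branches alone does not suffice when $n=m=2$. $\square$

## 5. DISCUSSION

Theorem 2.2 gives the set-valued objective of [26] a second role. The lowest points of its graph are the optimistic solutions, while the whole part up to height $v_r$ records what well-posed approximations can produce. The values $v_o$ and $v_p$ are obtained by examining one decision of the leader at a time. The value $v_r$ also depends on whether the follower's answers fit together continuously, and this is the source of its uncomputability.

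In the undecidable cases of Theorem 3.1, bad regularizers can be extremely complicated. If $v_r>c$, Proposition 2.4 gives a polynomial center $\zeta$ whose regularization has limit value above $c$. However, no computable function of the data and $c$ bounds the degree that $\zeta$ needs. Such a bound would make the existence of $\zeta$ a first-order statement, and Tarski's procedure would decide $(R_{n,m})$.

The hard instances have an indifferent follower, and Theorem 2.3(b) shows that some degeneracy is necessary: for almost every tilt of a convex semialgebraic lower-level problem satisfying our assumptions, every well-posed approximation solves the tilted optimistic problem in the limit.

Our results concern global solutions and perturbations of the lower-level objective. We have not described the limits of local solutions or the effect of perturbing the constraints. The algorithms of Subsection 3.3 rely on exhaustive search, and the complexity of the decidable cases remains to be determined.
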